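# COMPUTATIONAL THRESHOLDS FOR SPATIAL-SHIFTING TENSOR RECOVERY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A standard reason for modeling multi-way data by low tubal rank is that the data contain shifted copies of a few waveforms. Such data have far fewer parameters than a general tensor of the same tubal rank, so tubal-rank methods might waste most of their samples. In this paper, we determine how many samples can be saved efficiently, measuring hardness by low-degree polynomials. Consider a $d\times d\times d_3$ tensor with $d_3\le d^3$, made of $r\le d^{1/5}$ unknown white waveforms with random shifts. The threshold number of noisy Gaussian measurements is $r\min\{dd_3,\,d^{3/2}d_3^{1/2}\}$, up to subpolynomial factors. For one waveform and short tubes, we find the exact constant at every fixed signal-to-noise ratio. Algorithmically, two alignment methods succeed with fewer measurements than the low-tubal-rank model has degrees of freedom. On the negative side, for short tubes no low-degree estimator improves the error rate of the generalized tensor Dantzig selector by more than a constant in compressive sensing, or a logarithm in completion.

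***Index Terms***— Tubal rank, spatial shifting, compressive sensing, tensor completion, low-degree polynomials

## 1. INTRODUCTION

The tensor singular value decomposition (t-SVD) [2] treats a tube and its circular shifts as multiples of each other. This "spatial-shifting" property is a main motivation for the low-tubal-rank model [1, 3]. Its basic instance, a relative of shifted factor analysis [5], is

$$\mathcal L^*_{ijt}=\sum_{l=1}^r g_l(t-a_{il}-b_{jl}),\qquad i\in[d_1],\ j\in[d_2],\ t\in\mathbb Z_{d_3}. \tag{1}$$

For example, $g_l$ may be the echo of scatterer $l$, and $a_{il},b_{jl}$ the travel times from source $i$ and to receiver $j$. This tensor has tubal rank at most $r$, whatever the delays are.

Let $d_1=d_2=d$. Tubal nuclear norm minimization recovers a tensor of tubal rank $r$ from $O(rdd_3)$ Gaussian measurements [4]. With noise, the generalized tensor Dantzig selector of Wang, Song, Wu, Lai and Jin [1] has squared error $O(\sigma^2rdd_3/N)$. These results match the degrees of freedom (DoF) of general low-tubal-rank tensors. However, Model (1) has only $r(2d+d_3)$ parameters. The DoF count therefore does not explain whether these methods are efficient on the data that motivate them.

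The closest computational results concern multi-frequency synchronization, which corresponds to one known waveform with every entry observed. Optimality of spectral methods there was predicted in [6]. It was supported by low-degree detection bounds for a fixed number of frequencies [7], and for subpolynomially many [8]. Low-degree estimation bounds were introduced in [9] and made sharp for several fully observed models in [10]. These results do not cover compressive measurements or unknown waveforms, and both change the threshold.

In this paper, we first give two polynomial-time algorithms for Model (1). We then bound every low-degree estimator by a percolation probability in the Fourier domain. Together, the results locate the threshold for compressive sensing at

$$N\approx\begin{cases} r\,d\,d_3, & d_3\le d,\\ r\,d^{3/2}d_3^{1/2}, & d\le d_3\le d^3.\end{cases}$$

Thus, for short tubes, relaxing spatial shifting to low tubal rank loses essentially nothing that a low-degree estimator could use. For long tubes it loses a factor $\sqrt{d_3/d}$, which can be regained efficiently.

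The lower bounds are unconditional theorems about polynomial estimators. Reading them as limits on all polynomial-time algorithms relies on the usual low-degree heuristic, which is unproved and has known exceptions [11].

## 2. NOTATIONS AND PRELIMINARIES

Table 1 collects the main notations. We assume $d_1\ge d_2$ and $d_3\ge3$, and identify tensors with vectors in $\mathbb R^D$. The norm $\|\cdot\|$ is the Euclidean (Frobenius) norm. The letters $C$ and $c$ denote sufficiently large and sufficiently small positive constants. In asymptotic statements $d_2\to\infty$ with $d_1/d_2$ bounded, constants may depend on this bound, and *w.h.p.* means with probability tending to one.

**Table 1**: Main notations

| Notation | Description | Notation | Description |
|---|---|---|---|
| $D$ | $d_1d_2d_3$ | $n$ | $\sqrt{d_1d_2}$ |
| $d_{\min}$ | $\min\{d_1,d_2,d_3\}$ | $N_*$ | $\sqrt{Dd_{\min}}$ |
| $\mathbb F$ | $\{k\in\mathbb Z:0<\lvert k\rvert<d_3/2\}$ | $q$ | $\lvert\mathbb F\rvert\in\{d_3-1,d_3-2\}$ |
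| $\omega$ | $e^{2\pi\mathrm i/d_3}$ | $\hat g_k$ | $d_3^{-1/2}\sum_tg(t)\omega^{-kt}$ |

**Definition 1 (tubal rank [2])** *The $k$-th Fourier slice of a tensor is the matrix of the $k$-th Fourier coefficients of its tubes. The tubal rank is the largest rank of a Fourier slice.*

**Definition 2 (atom, bandwidth)** *Let $g:\mathbb Z_{d_3}\to\mathbb R$ be nonzero with zero mean. The atom with waveform $g$ and delays $a\in\mathbb Z_{d_3}^{d_1}$, $b\in\mathbb Z_{d_3}^{d_2}$ has entries $g(t-a_i-b_j)$. Its spectrum is $p_k=|\hat g_k|^2/\|g\|^2$, and its bandwidth is $\beta=1/\max_kp_k$. It is white if $p_k=1/q$ for all $k\in\mathbb F$.*

**Definition 3 (random atoms)** *A random atom has a fixed waveform and independent uniform delays. A random white atom has a fixed norm, independent uniform delays, and a white waveform whose Fourier phases $\gamma_k$, $0<k<d_3/2$, are independent and uniform on the unit circle.*

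For $e=(i,j,k)$, let $\phi_e$ be the tensor whose only nonzero tube is the $(i,j)$-th, equal to $(\omega^{kt}/\sqrt{d_3})_t$. These tensors form an orthonormal basis. Either kind of random atom, scaled to unit norm, can be written as

$$\theta=\sum_e\theta_e\phi_e,\qquad \theta_e=w_e\chi_e,\qquad \pi_e:=|w_e|^2=p_k/n^2 . \tag{2}$$

Here $w_e$ is deterministic. For a random atom, $\chi_e=\omega^{-k(a_i+b_j)}$. For a random white atom, $\chi_e=\gamma_k\omega^{-k(a_i+b_j)}$ with $\gamma_{-k}=\bar\gamma_k$. In both cases the $\chi_e$ are characters of a compact abelian group under its Haar measure. Hence two products of them are either identical or orthogonal.

## 3. SPATIAL-SHIFTING TENSOR RECOVERY

The true tensor $\mathcal L^*$ is a sum of $r$ atoms. Following [1], the observations are

$$y_i=\langle\mathcal L^*,\mathcal X_i\rangle+\xi_i,\qquad i\in[N],$$

with independent $\xi_i\sim\mathcal N(0,\sigma^2)$. We write $\boldsymbol y=\mathfrak X(\mathcal L^*)+\boldsymbol\xi$ and $\mathfrak X^*(\boldsymbol y)=\sum_iy_i\mathcal X_i$. Two designs are studied.

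**Eg.1** *Tensor completion.* The $\mathcal X_i$ are independent, uniformly chosen standard basis tensors.

**Eg.2** *Tensor compressive sensing.* The $\mathcal X_i$ have i.i.d. standard Gaussian entries. Each atom has squared norm $\rho\sigma^2$, and we put $\kappa=\rho/(1+\rho)$.

An estimator has **degree $K\ge1$** if each of its entries is a polynomial of total degree at most $K$ in the $y_i$ and the entries of the $\mathcal X_i$.

### 3.1. Two Alignment-based Algorithms

Both algorithms estimate the delays from $\mathcal Y=\mathfrak X^*(\boldsymbol y)/\|\boldsymbol y\|$ and then fit the waveforms by linear least squares. Delay vectors are needed only up to additive constants. Algorithm 1 applies the peak extraction idea of Gao and Zhao [12] to the t-SVD. Algorithm 2 uses cross-correlation, a classical alignment tool (see [13]), on whole slices.

> **Algorithm 1**: t-SVD alignment ($r=1$)
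>
> 1. For $0<k<d_3/2$, compute the leading left singular vector $\boldsymbol u_k$ of the $k$-th Fourier slice of $\mathcal Y$.
> 2. Let $\hat a_i$ maximize $\mathrm{Re}\sum_{0<k<d_3/2}\mathrm{ph}\big(\boldsymbol u_k(i)\overline{\boldsymbol u_k(1)}\big)\omega^{kt}$ over $t$, where $\mathrm{ph}(z)=z/|z|$.
> 3. Obtain $\hat b$ in the same way from the transposed slices.
> 4. Fit the waveform to $\boldsymbol y$ by least squares.

> **Algorithm 2**: Slice correlation (input: $m_0=N\rho/(1+r\rho)$)
>
> 1. For $h\le3$ and $i>h$, let $S_{ih}=\{t:\sum_{j,s}\mathcal Y_{i,j,s+t}\mathcal Y_{h,j,s}>m_0/(2d_1)\}$.
> 2. List the triples $(t_1,t_2,t_3)$ with $t_1=0$ and $t_i-t_h\in S_{ih}$ for $h<i\le3$. Extend each to a row-delay vector by choosing, for $i\ge4$, a $t_i$ with $t_i-t_h\in S_{ih}$ for all $h\le3$.
> 3. Obtain column-delay vectors by exchanging the first two modes.
> 4. For each row vector $a$ and column vector $b$, project $\mathcal Y$ onto $\{(g(t-a_i-b_j))_{ijt}:g\in\mathbb R^{d_3}\}$. Keep $(a,b)$ if the projection has squared norm above $d_3+m_0/2$.
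> 5. Fit the waveforms of the retained pairs to $\boldsymbol y$ by least squares.

Both algorithms run in polynomial time. Forming $\mathcal Y$ costs $O(ND)$, the t-SVD costs $O(D(d_2+\log d_3))$, and the correlations cost $O(D\log d_3)$. All proofs are in the Appendix.

**Theorem 1** *In compressive sensing, the delays are recovered exactly w.h.p. (up to additive constants and the order of the atoms), and $\|\hat{\mathcal L}-\mathcal L^*\|^2=O_P(\sigma^2rd_3/N)$, in each of the following cases.*

*(a) Algorithm 1 is used, $\mathcal L^*$ is any white atom, $d_3/\log d_1\to\infty$, and $\kappa N\ge(1+\varepsilon)d_3n$ for a fixed $\varepsilon>0$. The case $\sigma=0$, $\kappa=1$ is allowed.*

*(b) Algorithm 2 is used, $\mathcal L^*$ is a sum of $r\le d_2^{1/5}$ independent random white atoms, $d_2\le d_3\le d_2^3$, and $m_0\ge CN_*\sqrt{\log D}$.*

For square slices without noise, part (a) gives exact recovery from about half of the tubal DoF $(d_1+d_2-1)d_3$. In part (b) the saving is polynomial once $d_3\ge d_1^{1+\delta}$ for a fixed $\delta>0$.

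### 3.2. Computational Limits

The lower bounds come from an auxiliary experiment. Draw, independently from the distribution $\pi$ in (2), one *target* $e_0$, then $M$ *singles*, then $M'$ ordered *pairs* of independent indices. Call the target *covered* if $\chi_{e_0}$ is identically equal to the product of the characters of some $u$ singles and $v$ pairs with $u+2v\le K$. Each draw may be used at most once. Let $P(M,M',K)$ be the probability of this event, and put $\Pi=I-\theta\theta^\top$.

**Lemma 1** *Let $\Psi:\mathbb R^D\times\mathbb R^{D\times D}\to\mathbb R^D$ be a polynomial map whose monomials have bidegrees $(u,v)$ with $u+2v\le K$. Let $m,m'>0$, $M\ge m+K$ and $M'\ge m'+K$. Then*

$$\big(\mathbb E\langle\Psi(\theta,\theta\theta^\top),\theta\rangle\big)^2\le P(M,M',K)\;\mathbb E\,Q_{m,m'}(\Psi),$$

$$Q_{m,m'}(\Psi):=\sum_{u,v\ge0}\frac{\|\Pi^{\otimes u}\nabla_1^u\nabla_2^v\Psi(\theta,\theta\theta^\top)\|^2}{u!\,v!\,m^u\,m'^{\,v}},$$

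*where $\Pi^{\otimes u}$ acts on the indices of $\nabla_1^u$. If $\Psi$ does not depend on its second argument, we write $Q_m$, and $M'=0$ is allowed.*

Lemma 1 is a low-degree counterpart of the information-percolation bounds of [14, 15], proved with Hoeffding's U-statistics [16]. Gaussian and sparsely sampled models are also connected, through reductions, in [19]. The next two lemmas bound the covering probability.

**Lemma 2** *For a random atom and $\varepsilon\in(0,1)$, suppose $M\le(1-\varepsilon)\beta n$, $K\beta\le c\varepsilon^3d_2$ and $K^3M'\le c\varepsilon^4n^2$. Then $P(M,M',K)\le C/(\varepsilon^2n)$.*

**Lemma 3** *For a random white atom, suppose $K^3M+K^6M'\le cN_*$. Then $P(M,M',K)\le C/n$.*

#### 3.2.1. Tensor Completion

We use two-valued waveforms $g=\tau(s-\bar s)$, where $\tau>0$ and $s\in\{\pm1\}^{d_3}$ is nonconstant with mean $\bar s$. Put $\eta=(e^{4\tau^2/\sigma^2}-1)/4$.

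**Lemma 4** *In completion of one such atom, for every degree-$K$ estimator $f$ there is a polynomial map $\Psi$ of degree at most $K$ with $\mathbb E[f\mid\theta]=\Psi(\theta)$ and $Q_{N\eta}(\Psi)\le\mathbb E[\|f\|^2\mid\theta]$.*

**Theorem 2** *In completion, let $\mathcal L^*$ be a sum of $r$ independent random atoms with waveform $g$, and let $\varepsilon\in(0,1)$. If $N\eta\le(1-\varepsilon)\beta n$ and $K\beta\le c\varepsilon^3d_2$, then every degree-$K$ estimator satisfies*

$$\mathbb E\|f-\mathcal L^*\|^2\ge\Big(1-\frac{Cr}{\varepsilon^2n}\Big)\mathbb E\|\mathcal L^*\|^2. \tag{3}$$

Throughout the low-rank regime $r=o(n)$, such estimators are therefore asymptotically no better than the zero tensor.

#### 3.2.2. Tensor Compressive Sensing

Given $\boldsymbol y$, both the mean and the covariance of the design depend on the signal. The singles account for the mean and the pairs for the covariance. For one atom, put $\tilde{\boldsymbol y}=\boldsymbol y/(\sigma\sqrt{1+\rho})$. This vector is standard Gaussian and independent of $\theta$.

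**Lemma 5** *In compressive sensing of one atom, for every degree-$K$ estimator $f$ and every $\boldsymbol y\neq0$ there is a map $\Psi$ as in Lemma 1 such that $\mathbb E[f\mid\theta,\boldsymbol y]=\Psi(\theta,\theta\theta^\top)$ and*

$$Q_{m,m'}(\Psi)\le2\,\mathbb E[\|f\|^2\mid\theta,\boldsymbol y],\qquad m=\kappa\|\tilde{\boldsymbol y}\|^2,\quad m'=N\rho^2K^2 .$$

**Theorem 3** *In compressive sensing, let $\mathcal L^*$ be a sum of $r$ independent atoms and let $f$ have degree $K$.*

*(a) For random atoms with any waveforms of bandwidth $\beta$, and for random white atoms with $\beta=q$, inequality (3) holds if $\varepsilon\in(0,1)$ and*

$$\kappa N\le(1-\varepsilon)\beta n,\qquad K^5(1+\rho)^2\beta\le c\varepsilon^4d_2 .$$

*(b) For random white atoms of any shape, $\mathbb E\|f-\mathcal L^*\|^2\ge(1-Cr/n)\,\mathbb E\|\mathcal L^*\|^2$ if*

$$K^8(1+\rho)^2(1+\kappa N)\le cN_* .$$

Consider one white atom, with $\rho$ fixed and $\log d_1\ll d_3\le d_2^{1-\delta}$. Theorems 1(a) and 3(a) then meet at exactly

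$$N=\Big(1+\frac{\sigma^2}{\|\mathcal L^*\|^2}\Big)\,d_3\sqrt{d_1d_2}. \tag{4}$$

With $1+\varepsilon$ times this many measurements, one t-SVD finds every delay without knowing the waveform. With $1-\varepsilon$ times as many, every estimator of degree $d_2^{\delta/6}$ has vanishing correlation with $\mathcal L^*$, even if the waveform is known.

## 4. COMPARISON WITH THE DANTZIG SELECTOR

We use two bounds from [1], for tubal rank at most $r$, $d_3\le d_2$ and suitable tuning. They enter only the upper-bound statements of this section.

- In compressive sensing with $N\ge Crd_1d_3$, the Dantzig selector has squared error at most $C\sigma^2rd_1d_3/N$ w.h.p. This is Theorem 2 of [1], with the sample size given in the discussion following it.
- In completion with $\|\mathcal L^*\|_\infty\le\sigma$ and $Crd_1d_3\log D\le N\le D$, its per-entry squared error is at most $C\sigma^2rd_1d_3\log D/N$ w.h.p. This is Theorem 1 of [1] with $\alpha=\sigma$.

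Exhaustive search does much better on Model (1). Put $H=r(d_3+(d_1+d_2)\log d_3)$.

**Proposition 1** *In compressive sensing with $N\ge CH$, least squares over Model (1) has squared error at most $C\sigma^2H/N$ w.h.p. In completion with known waveforms and $\|\mathcal L^*\|_\infty\le\sigma$, least squares over the delays satisfying this constraint has per-entry squared error at most $C\sigma^2H/N$ w.h.p.*

Low-degree estimators cannot realize this gain.

**Corollary 1 (error rates)** *Fix $\delta\in(0,1)$, and let $50\le d_3\le d_2^{1-\delta}$ and $r=o(d_2)$. For either design and every $N$ in the range quoted above from [1], there is a distribution on Model (1) under which every estimator of degree $d_2^{\delta/6}$ has mean squared error at least*

$$c\,\sigma^2rd_1d_3/N .$$

*In completion the error is per entry, and $\|\mathcal L^*\|_\infty\le\sigma$ w.h.p.*

**Corollary 2 (sample complexity)** *Let $d_3\le d_2^3$ and $r\le d_2^{1/5}$. Consider compressive sensing of a sum of $r$ independent random white atoms, with the total signal-to-noise ratio $r\rho$ fixed. Fix $\delta\in(0,1)$.*

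- *If $N\ge rN_*\log D$, a polynomial-time estimator has relative error $o(1)$ w.h.p.*
- *If $N\le rN_*d_2^{-\delta}$, every estimator of degree $d_2^{\delta/9}$ has relative mean squared error at least $1-o(1)$.*

**Table 2**: Gaussian measurements for $d_1=d_2=d$, up to subpolynomial factors

| | $d_3\le d$ | $d\le d_3\le d^3$ |
|---|---|---|
| Exhaustive search (sufficient) | $rd$ | $rd_3$ |
| Tubal DoF | $rdd_3$ | $rdd_3$ |
| Polynomial time (sufficient) | $rdd_3$ | $rd^{3/2}d_3^{1/2}$ |
| Low degree (necessary) | $rdd_3$ | $rd^{3/2}d_3^{1/2}$ |

## 5. CONCLUSION

Matching algorithms and low-degree lower bounds are established for compressive sensing of spatially shifted tensors. The low-tubal-rank relaxation attains the threshold when the tubes are no longer than the other modes, and slice correlation attains it for longer tubes. For short tubes, the lower bounds also match the Dantzig selector's error rates in sensing and, up to a logarithm, in completion. The exact constant (4) is proved only for one waveform, and completion with long tubes remains open.

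## APPENDIX: PROOFS

### A.1. Proof of Lemma 1

The draws are taken independently of $\theta$. To a single $e$ associate $\psi=\theta_e\phi_e/\pi_e$. To a pair associate $\psi'=\psi^{(1)}\psi^{(2)\top}$, formed from its two indices. Given $\theta$, these variables are independent, with means $\theta$ and $\theta\theta^\top$. Since

$$\mathbb E[\psi\psi^*\mid\theta]=\sum_{\pi_e>0}\phi_e\phi_e^*\preceq I,$$

their Hermitian covariances are at most $\Pi$ and $I$, respectively.

Write each bihomogeneous part of $\Psi$ as a multilinear map, symmetric within each group of arguments. Average it over all choices of distinct $\psi$'s and distinct $\psi'$'s, and let $U\in\mathbb C^D$ be the sum of these averages. Then $\mathbb E[U\mid\theta]=\Psi(\theta,\theta\theta^\top)$. With $(M)_u$ the falling factorial,

$$U=\sum_{u,v}\frac1{(M)_u(M')_v}\sum_{|I|=u,\,|J|=v}\nabla_1^u\nabla_2^v\Psi(\theta,\theta\theta^\top)\big[(\psi_i-\theta)_{i\in I},(\psi'_j-\theta\theta^\top)_{j\in J}\big].$$

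Indeed, both sides are affine in each variable and symmetric within each group. By Taylor's formula, both equal $\Psi(\mu,S)$ when all $\psi_i=\mu$ and all $\psi_j'=S$. These properties determine the function.

Terms with different $(I,J)$ are orthogonal given $\theta$. The covariance bounds, together with $(M)_u\ge m^u$ and $(M')_v\ge m'^{\,v}$, give $\mathbb E[\|U\|^2\mid\theta]\le Q_{m,m'}(\Psi)$.

Now fix the draws instead. By its definition, each Fourier coordinate $U_e$ is a fixed linear combination of the character products allowed in a cover. It is thus orthogonal to $\theta_e$ unless $e$ is covered. Therefore

$$\mathbb E\langle\Psi(\theta,\theta\theta^\top),\theta\rangle=\mathbb E\sum_eU_e\bar\theta_e\mathbf 1\{e\text{ covered}\}.$$

Apply Cauchy–Schwarz and use $\sum_e\pi_e\mathbb P(e\text{ covered})=P(M,M',K)$. ∎

### A.2. Proof of Lemma 2

View $(i,j,k)$ as an edge from row $i$ to column $j$ with nonzero label $k\in\mathbb Z_{d_3}$. Negate the label of the target, which preserves its law. A cover is then a bipartite multigraph whose labels sum to zero at every vertex. In particular, all degrees are at least two.

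Call the target and the edges of the $v$ used pairs *special*. Components without special edges can be discarded, so we may assume that there are $J\le2v+1$ components.

Suppress every degree-two vertex that meets no special edge. The resulting *kernel* has $V$ vertices and $h\le K+1$ edges. Each kernel edge is special or represents a path of singles. Put $x=h-V\ge0$. At most $2x$ vertices have degree three or more, so

$$h\le3x+4v+2 .$$

*Weight of one kernel.* Fix the kernel, the sides of its vertices, its edge types, the grouping into ordered pairs, and the path lengths. Let $u$ be the total path length, so the full graph has $E=u+2v+1$ edges. There are at most $M^uM'^{\,v}$ ways to assign draws to edges. A vertex $z$ has $d_z\in\{d_1,d_2\}$ possible positions. A specified edge $zz'$ with label $k$ has probability $(p_k/n)(d_zd_{z'})^{-1/2}$. The vertex factors multiply to

$$\prod_zd_z^{\,1-\deg(z)/2}\le d_2^{-x}.$$

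A zero-sum labeling is determined by the $x+J$ labels outside a spanning forest. Summing $p_k$ over those labels, and using $p_k\le1/\beta$ on the forest, gives at most $\beta^{x+J-E}$. Since $\beta\ge1$ and $J\le2v+1$, the expected number of realizations is at most

$$\frac1n\Big(\frac M{\beta n}\Big)^u\Big(\frac\beta{d_2}\Big)^x\Big(\frac{M'}{n^2}\Big)^v .$$

The sum of $(M/\beta n)^u$ over all path lengths is at most $\varepsilon^{-h}$.

*Number of kernels.* Record a depth-first search as a word of length at most $2h$ in four letters: edge to a new vertex, edge to a visited vertex, backtrack, and end of component. For each of the $x+J$ edges of the second kind, also record its endpoint. This determines the kernel.

Sides and types have at most $C^h$ choices, and the grouping has at most $(2v)!/v!\le K^v$. As $V\le\min\{2K,2^h\}$, the number of kernels with given $h,x,v$ is at most

$$C^hV^{x+2v+1}K^v\le(2C)^h(2K)^{x+3v}.$$

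Summing over $h\le3x+4v+2$ gives

$$P(M,M',K)\le\frac C{\varepsilon^2n}\sum_{x,v\ge0}\Big(\frac{CK\beta}{\varepsilon^3d_2}\Big)^x\Big(\frac{CK^3M'}{\varepsilon^4n^2}\Big)^v .$$

Both ratios are at most $1/2$ when $c$ is small. ∎

### A.3. Proof of Lemma 3

Use the same graph, with integer labels in $\mathbb F$. A cover now satisfies two conditions: the labels sum to zero modulo $d_3$ at every vertex, and each label $k$ occurs as often as $-k$. The graph has no bridge, since summing the vertex conditions over one side, with opposite signs for rows and columns, would make the bridge label zero modulo $d_3$.

Link two edges if they share a vertex or have the same $|k|$, and call the resulting classes *clusters*. Each cluster satisfies both conditions. Discard those without special edges, leaving at most $2v+1$.

List the $E=u+2v+1$ edges as target, pairs and singles. The *pattern* of the cover consists of:

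- the partitions of the edges by row, by column and by $|k|$;
- the signs of the labels;
- the integer label sum at each vertex.

The sum at $z$ is a multiple of $d_3$ with at most $\deg(z)$ possible values. Hence there are at most $C^EE^{3E}\le(8C)^E(2K)^{3(u+2v)}$ patterns.

Fix a realizable pattern and a cluster with $E'$ edges, $V_1$ rows and $V_2$ columns. Its labels solve an affine system over $\mathbb Q$, consisting of the vertex sums and the signed equalities within each $|k|$-class. Let $V_3$ be the dimension of the solution space. At most $d_3^{V_3}$ solutions have all coordinates in $\mathbb F$. We claim that

$$V_1,V_2,V_3\le E'/2,\qquad V_1+V_2+V_3\le E'+1. \tag{5}$$

The first bounds hold because every vertex and every $|k|$-class has at least two edges.

For the second, let $G_1,\dots,G_J$ be the graph components of the cluster, ordered so that each $G_j$ with $j\ge2$ shares a $|k|$-class with an earlier one. The homogeneous vertex equations define the cycle space, of dimension $E'-V_1-V_2+J$. For each $j\ge2$, choose an equation $k_e=\pm k_{e'}$ with $e\in G_j$ and $e'$ in an earlier component. The edge $e$ lies on an even cycle, possibly of length two. Alternating labels $\pm1$ on this cycle, with zero elsewhere, satisfy the vertex equations and the previously chosen equations, but violate the new one. Each chosen equation thus lowers the dimension by one. Hence $V_3\le E'-V_1-V_2+1$, proving (5).

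Put $w=\sqrt{D/d_{\min}}=D/N_*$. By (5), the number of ways to place and label the cluster is at most

$$\prod_{s=1}^3d_s^{V_s}=d_{\min}^{V_1+V_2+V_3}\prod_{s=1}^3\Big(\frac{d_s}{d_{\min}}\Big)^{V_s}\le d_{\min}\,w^{E'}.$$

Each specified edge has probability $1/(n^2q)\le2/D$. The expected number of realizations of a pattern is therefore at most

$$M^uM'^{\,v}\Big(\frac{2w}D\Big)^Ed_{\min}^{2v+1}=\frac{2^E}w\Big(\frac M{N_*}\Big)^u\Big(\frac{M'}{w^2}\Big)^v .$$

Since $w\ge n$ and $w^2\ge N_*$,

$$P(M,M',K)\le\frac Cn\sum_{u,v\ge0}\Big(\frac{CK^3M}{N_*}\Big)^u\Big(\frac{CK^6M'}{N_*}\Big)^v .$$

Both ratios are at most $1/2$ when $c$ is small. ∎

### A.4. Proof of Lemma 4

Let $\varphi_\pm$ be the densities of $\mathcal N(\tau(\pm1-\bar s),\sigma^2)$. A sample consists of a position $z\in[D]$ and a value $y$, with density

$$\frac1D\Big(\frac{\varphi_+(y)+\varphi_-(y)}2+s_z\frac{\varphi_+(y)-\varphi_-(y)}2\Big),\qquad s_z=\bar s+\sqrt{D(1-\bar s^2)}\,\theta_z\in\{\pm1\}.$$

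This expression is affine in $\theta$ and has total integral one for every $\theta\in\mathbb R^D$. Each monomial of $f$ involves at most $K$ samples, so integrating $f$ defines a polynomial $\Psi$ of degree at most $K$.

Let $S_i$ be the gradient of the log-density of sample $i$ at the true $\theta$. The $S_i$ are independent and centered. Their covariance is $(1-\bar s^2)\eta I$, because $\int(\varphi_+-\varphi_-)^2/\varphi_\pm=4\eta$. Differentiating the product density gives

$$\nabla^u\Psi(\theta)=\mathbb E[f\otimes H_u\mid\theta],\qquad H_u=\sum_{i_1,\dots,i_u\text{ distinct}}S_{i_1}\otimes\dots\otimes S_{i_u}.$$

The $H_u$ of different orders are orthogonal, and $\mathbb E[\langle A,H_u\rangle^2\mid\theta]\le u!(N\eta)^u\|A\|^2$ for symmetric $A$. Bessel's inequality, used as in the classical Bhattacharyya bound, yields

$$\sum_u\frac{\|\nabla^u\Psi(\theta)\|^2}{u!(N\eta)^u}\le\mathbb E[\|f\|^2\mid\theta].$$

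Inserting $\Pi^{\otimes u}$ can only decrease the left side. ∎

### A.5. Proof of Lemma 5

Given $\theta$ and $\boldsymbol y$, the design tensors are independent and

$$\mathcal X_i\sim\mathcal N(\sqrt\kappa\,\tilde y_i\theta,\ \Sigma),\qquad\Sigma=I-\kappa\theta\theta^\top. \tag{6}$$

Let $\partial_i$ be the gradient in $\mathcal X_i$, and define

$$\Psi(\mu,S)=\Big[\exp\Big(\tfrac12\sum_i\langle I-\kappa S,\partial_i\otimes\partial_i\rangle\Big)f\Big](\sqrt\kappa\tilde y_1\mu,\dots,\sqrt\kappa\tilde y_N\mu;\boldsymbol y).$$

The series terminates. Each factor of $S$ uses two derivatives, so the bidegrees satisfy $u+2v\le K$. By (6), $\Psi(\theta,\theta\theta^\top)$ is the conditional mean of $f$. Applying $\nabla_1$ to $\Psi$ amounts to applying $\sqrt\kappa\sum_i\tilde y_i\partial_i$ to $f$. Applying $\nabla_2$ amounts to applying $-\frac\kappa2\sum_i\partial_i\otimes\partial_i$.

With $\partial=(\partial_1,\dots,\partial_N)$, the Hermite expansion under (6) gives

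$$\mathbb E[\|f\|^2\mid\theta,\boldsymbol y]=\sum_{j\le K}W_j,\qquad W_j=\frac1{j!}\big\|(I_N\otimes\Sigma^{1/2})^{\otimes j}\,\mathbb E[\partial^jf\mid\theta,\boldsymbol y]\big\|^2 .$$

We have $\Pi\Sigma^{-1/2}=\Pi$ and $\Sigma^{-1}\preceq(1+\rho)I$. Contracting two sample indices has operator norm $\sqrt N$, and $\kappa(1+\rho)=\rho$. Thus, with $j=u+2v$,

$$\|\Pi^{\otimes u}\nabla_1^u\nabla_2^v\Psi(\theta,\theta\theta^\top)\|^2\le m^u(N\rho^2/4)^v\,j!\,W_j .$$

Since $j!/u!\le K^{2v}$, we obtain $Q_{m,m'}(\Psi)\le\sum_jW_j\sum_v4^{-v}/v!\le2\sum_jW_j$. ∎

### A.6. Proofs of Theorems 2 and 3

*Reduction to one atom.* Suppose that for a single atom every degree-$K$ estimator satisfies

$$(\mathbb E\langle f,\theta\rangle)^2\le B\,\mathbb E\|f\|^2. \tag{7}$$

With $r$ atoms, condition on all but one. Subtracting their contribution from $\boldsymbol y$ is a linear change of the data, so it preserves degree. By Cauchy–Schwarz, (7) holds for each normalized atom.

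The atoms are independent, centered and of equal norm. Hence $(\mathbb E\langle f,\mathcal L^*\rangle)^2\le rB\,\mathbb E\|\mathcal L^*\|^2\,\mathbb E\|f\|^2$. Expanding the square gives $\mathbb E\|f-\mathcal L^*\|^2\ge(1-rB)\mathbb E\|\mathcal L^*\|^2$. It remains to bound $B$.

*Theorem 2.* The hypotheses give $M=\lceil N\eta\rceil+K\le(1-\varepsilon/2)\beta n$. Lemmas 1, 2 and 4, with $M'=0$, give $B=C/(\varepsilon^2n)$.

*Theorem 3.* Apply Lemmas 1 and 5 conditionally on $\boldsymbol y$, with $M=\lceil m\rceil+K$ and $M'=\lceil m'\rceil+K$. Then (7) holds with $B=2\,\mathbb E_{\boldsymbol y}P(M,M',K)$. Note that

$$\mathbb Em=\kappa N,\qquad\operatorname{Var}m\le2\kappa N,\qquad M'\le2K^2(1+\rho)^2(1+\kappa N).$$

In (a), Chebyshev's inequality gives $m\le(1-3\varepsilon/4)\beta n$ outside an event of probability at most $32/(\varepsilon^2n)$. For such $m$, the hypotheses imply those of Lemma 2 with $\varepsilon/2$. Bounding $P$ by one on the exceptional event gives $B\le C/(\varepsilon^2n)$. Random white atoms are covered by conditioning on their phases.

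In (b), let $c_0$ be the constant of Lemma 3 and take $c$ much smaller. Chebyshev's inequality gives $m\le c_0N_*/(2K^3)$ outside an event of probability at most $CK^6\kappa N/N_*^2\le C/n$. For such $m$, Lemma 3 applies. Hence $B\le C/n$. ∎

### A.7. Proof of Theorem 1

*Reduction to denoising.* Condition on $\mathcal L^*$. Apply (6) to $\theta=\mathcal L^*/\|\mathcal L^*\|$, with $\kappa'=\|\mathcal L^*\|^2/(\|\mathcal L^*\|^2+\sigma^2)$ and $\tilde{\boldsymbol y}$ the standardized observations. In distribution,

$$\mathcal Y=\zeta\theta+\Pi\mathcal Z,\qquad\zeta=\sqrt{\kappa'}\|\tilde{\boldsymbol y}\|+\sqrt{1-\kappa'}\,\zeta',$$

where $\tilde{\boldsymbol y},\zeta',\mathcal Z$ are independent and standard Gaussian. The variable $\zeta-\sqrt{\kappa'N}$ has uniformly bounded second moment. It also has uniformly bounded density, because chi densities are uniformly bounded and $\max\{\kappa',1-\kappa'\}\ge1/2$. Let $\mathbb P'$ refer to the model

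$$\mathcal Y=\sqrt{\kappa'N}\,\theta+\mathcal Z. \tag{8}$$

Every event $A$ determined by $\mathcal Y$ then satisfies $\mathbb P(A)\le C/R^2+Ce^{R^2/2}\mathbb P'(A)$ for all $R>0$. It therefore suffices to prove delay recovery under (8).

When the delays are correct, the output equals least squares on the subspace determined by the true delays. That subspace has dimension $p\le rd_3$ and is independent of the design. Least squares on it has expected squared error $\sigma^2p/(N-p-1)$. Since $N\ge3rd_3$ eventually in both cases, the error bound follows.

*Part (a).* Under (8), the Fourier slices with $0<k<d_3/2$ are independent. Each is a standard complex Gaussian matrix plus a rank-one matrix of squared singular value $s^2=\kappa N/q\ge(1+\varepsilon)n$.

We use the following result [18, Section 3.1]: if $d_1/d_2$ has a finite positive limit and $s^2/n$ has a limit in $(1,\infty)$, then the overlaps of the leading singular vectors with the planted ones converge in probability to positive constants. If $s^2/n\to\infty$, the overlaps tend to one, since the noise has operator norm $O_P(\sqrt n)$. Passing to subsequences, we may assume that the left overlap $\alpha$ converges to some $\alpha_0\in(0,1]$.

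Multiply the rows and columns of each slice by phases that make its signal constant and positive. By unitary invariance, the leading left vector becomes, up to a global phase,

$$\alpha\mathbf 1/\sqrt{d_1}+\sqrt{1-\alpha^2}\,\boldsymbol w,$$

where $\boldsymbol w$ is uniform on the complex unit sphere of $\mathbf 1^\perp$ and independent of $\alpha$. Hence, for $i\ne1$,

$$\mathrm{ph}\big(\boldsymbol u_k(i)\overline{\boldsymbol u_k(1)}\big)=z_k\,\omega^{-k(a_i-a_1)},$$

with $z_k$ i.i.d. of modulus one. Their mean $\mu$ does not depend on $i$, and is real by conjugation symmetry. The pair $\sqrt{d_1}(w_1,w_i)$ converges in law to two independent standard complex Gaussians. With $G$ such a Gaussian,

$$\mu\to\Big(\mathbb E\,\mathrm{ph}\big(\alpha_0+\sqrt{1-\alpha_0^2}\,G\big)\Big)^2>0.$$

The score in Step 2 has mean $\mu q/2$ at $t=a_i-a_1$. Its mean is nonpositive elsewhere, because

$$\sum_{k\in\mathbb F}\omega^{kt}\in[-2,0]\qquad(t\ne0). \tag{9}$$

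Hoeffding's inequality and a union bound show that all row delays are correct with probability at least $1-Cd_1d_3e^{-c\mu^2q}$, which tends to one. The same argument applies to the columns.

*Part (b).* Let $\theta_l$ be the normalized atoms and $\nu=C\sqrt{\log D/d_2}$. By Hoeffding's inequality, w.h.p.

$$\Big|\frac1{d_1}\sum_i\omega^{k(a_{il}-a_{il'})}\Big|\le\nu,\qquad\Big|\frac1{d_2}\sum_j\omega^{k(b_{jl}-b_{jl'})}\Big|\le\nu \tag{10}$$

for all $l\ne l'$ and $k\in\mathbb F$. Since $r^2\nu\to0$, we have $\|\mathcal L^*\|^2=(1+o(1))r\rho\sigma^2$. Model (8) becomes $\mathcal Y=\sqrt{m_1}\sum_l\theta_l+\mathcal Z$ with $m_1=(1+o(1))m_0$.

*Step 1.* By Parseval's identity, (9) and (10), the signal part of the correlation is

$$\frac{m_1}{d_1}\Big(\#\{l:a_{il}-a_{hl}=t\}+O(r/q+r^2\nu)\Big).$$

The two signal–noise terms are Gaussian with variance $O(rm_1/d_1)$. The noise–noise term is an inner product of independent standard Gaussian vectors in dimension $d_2d_3$. W.h.p., uniformly in $i,h,t$, these terms total at most

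$$C\sqrt{(d_2d_3+rm_1/d_1)\log D}.$$

The hypothesis gives $m_1/d_1\ge C'\sqrt{d_2d_3\log D}$ with $C'$ as large as desired, and also $m_1/d_1\gg r\log D$. The noise is thus below $m_1/(4d_1)$, and $S_{ih}=\{a_{il}-a_{hl}:l\in[r]\}$.

*Steps 2 and 3.* Every listed triple corresponds to indices $l,l',l''$ with

$$(a_{1l}-a_{1l'})+(a_{2l''}-a_{2l})+(a_{3l'}-a_{3l''})=0.$$

Unless $l=l'=l''$, this equation has probability $1/d_3$. Since $r^3/d_3\to0$, w.h.p. no such coincidence occurs. Taking two of the indices equal shows, in particular, that the $r$ differences $a_{hl}-a_{h'l}$ are distinct for each $h\ne h'$ in $\{1,2,3\}$. So exactly the $r$ true triples are listed.

The true extension of triple $l$ to row $i$ is always admissible. A false one requires $l_1,l_2,l_3\ne l$ such that $a_{il_h}-a_{hl_h}+a_{hl}$ is the same for $h=1,2,3$. The distinctness just proved forces $l_1,l_2,l_3$ to be distinct. For distinct indices this event has probability $d_3^{-2}$, and $d_1r^4/d_3^2\to0$. Hence all row vectors are recovered, and likewise all column vectors.

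*Step 4.* Consider the subspace formed from row vector $l$ and column vector $l'$. It depends only on the true delays. By (10), the projection of $\theta_{l''}$ onto it has norm one if $l=l'=l''$, and at most $\nu$ otherwise. W.h.p., for all $l,l'$, the projection of $\mathcal Y$ thus has squared norm

$$d_3+m_1\big(\mathbf 1\{l=l'\}+O(r\nu)\big)+O\big(\sqrt{(d_3+m_1)\log D}\big).$$

The error terms are $o(m_1)$, so exactly the correct pairs are kept. ∎

### A.8. Proofs for Section 4

*Proposition 1.* Model (1) is a union of at most $e^H$ subspaces of dimension at most $H$. Enlarge each by $\mathcal L^*$. Standard Gaussian singular-value and chi-square bounds give, with probability at least $1-2e^{-2H}$ for each enlarged subspace $V$, that $\|\mathfrak X(\Delta)\|^2\ge N\|\Delta\|^2/4$ on $V$, and that the projection of $\boldsymbol\xi$ onto $\mathfrak X(V)$ has squared norm at most $C\sigma^2H$. Take a union bound and apply the least-squares inequality $\|\mathfrak X(\Delta)\|^2\le2\langle\boldsymbol\xi,\mathfrak X(\Delta)\rangle$ to the error $\Delta$.

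In completion, a candidate $\mathcal L^*+\Delta$ has $\|\Delta\|_\infty\le2\sigma$. It fits at least as well as $\mathcal L^*$ with probability at most

$$\Big(\frac1D\sum_ze^{-\Delta_z^2/(8\sigma^2)}\Big)^N\le e^{-cN\|\Delta\|^2/(\sigma^2D)}.$$

A union bound over at most $e^H$ candidates finishes the proof. ∎

*Corollary 1.* For sensing, take white atoms with $\rho=qn/(2N)\le1$, and apply Theorem 3(a) with $\varepsilon=1/2$. The error is at least $(1-o(1))r\rho\sigma^2$.

For completion, let $s$ consist of the first $d_3$ Rudin–Shapiro signs. They satisfy $|\sum_ts_tz^t|\le5\sqrt{d_3}$ for $|z|=1$ [17]. Hence $\bar s^2\le1/2$ and $\beta\ge d_3/50$. Take $\tau^2=\sigma^2nd_3/(200N)$. Then $\eta\le2\tau^2/\sigma^2$ and $N\eta\le\beta n/2$. By Theorem 2, the per-entry error is at least $(1-o(1))r\tau^2/2$. Each entry of $\mathcal L^*$ is a sum of $r$ independent centered variables of range $2\tau$. Hoeffding's inequality gives $\|\mathcal L^*\|_\infty\le C\tau\sqrt{r\log D}\le\sigma$ w.h.p. ∎

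*Corollary 2.* By (10), $\|\mathcal L^*\|^2$ is of order $\sigma^2$ w.h.p. If $d_3\le d_2$, then $N_*=nd_3$, and the Dantzig selector has squared error $O(\sigma^2/\log D)$. If $d_3\ge d_2$, apply Theorem 1(b) and use $N_*\ge d_3$.

For the lower bound, $\kappa N\le\rho N=O(N_*d_2^{-\delta})$, $K^8\le d_2^{8\delta/9}$ and $N_*\ge d_2$. Theorem 3(b) therefore applies. ∎
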